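# Noisy answers make the data classification problem with private characteristics undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Pantoja, Rodríguez, Rubio and Segura studied adaptive interviews that determine whether a respondent is fit for some purpose while the probability of a private characteristic stays within given bounds. For reliable answers, they proved that deciding whether such an interview exists is NP-complete. We show that their upper bound fails under arbitrarily small noise.

Suppose that each binary answer is flipped independently with a fixed rational probability $\eta\in(0,1/2)$, that questions may be repeated without limit, and that a verdict must be reached with probability 1. For all fixed non-degenerate rational thresholds, the problem is then $\Sigma^1_1$-complete, even with one private characteristic and a fixed list of questions and candidate types. In particular, some populations admit a correct interview but no computable one.

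Undecidability persists if the privacy bounds are relaxed by a sufficiently small constant. It also persists if privacy is exact and the interview may fail with any fixed probability below 1. If both relaxations are granted, interviews of polynomial length suffice and can be conducted in polynomial space.

## 1 Introduction

An employer who questions an applicant learns more than the answers themselves. Together with public statistics, those answers may reveal a characteristic that should play no part in the decision. Pantoja et al. [1] formalized the task of avoiding this as the *data classification decision problem with private characteristics* (**CDPC**). Given a table describing the population, one seeks a tree of questions under which the probability of the private characteristic always stays in $[a,b]$, and the probability of being fit ends at most $x$ or at least $y$.

The problem belongs to NP because each type of candidate follows a single branch, which keeps the tree small. This uses an explicit assumption of [1]: answers involve no randomness. Yet the intended applications, such as aptitude assessments and certifications, rely on tests that occasionally err and that are repeated when their outcome is doubtful. It is natural to ask how far the upper bound extends to them.

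We keep the table of [1] and let every answer be wrong with the same probability $\eta$. Without privacy constraints this causes no difficulty, since all questions can be repeated until the verdict is clear. With them, a question may be harmless only when the evidence gathered on other questions is in a precise balance. We show that maintaining this balance can force the interviewer to execute an arbitrary program.

For interviews of unbounded length in this model, our contributions are as follows:

1. Deciding whether a correct interview exists is $\Sigma^1_1$-complete for all non-degenerate rational thresholds (Theorem 1). It is thus undecidable even with an oracle for the halting problem.
2. A sufficiently small constant slack in the privacy bounds does not restore decidability (Theorem 2).
3. Under exact privacy, no algorithm distinguishes success probability 1 from success probability at most $\varepsilon$ (Theorem 3).
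4. With both slack and a positive failure probability, logarithmically many repetitions of each question suffice (Theorem 4).

After discussing related work, we define the problem in Section 2. Section 3 presents the transformation and the lower bounds, Section 4 gives the algorithm, and Section 5 concludes. The lower bounds are proved in Appendix A. Readers interested only in the algorithm can go directly from Section 2 to Section 4.

### 1.1 Related work

**Privacy against inference.** The closest result is the NP-completeness theorem of [1]. Bruno and Vaccaro [2] recently proved NP-hardness of the privacy funnel, in which a single randomized release is designed. We know of no earlier undecidability result for private interviews.

**Sequential experiments.** Repeating a noisy test until a threshold is crossed goes back to Wald [3]. Erdemir, Dragotti and Gündüz [4] study a model close to ours, where noisy mechanisms are chosen sequentially subject to a bound on the confidence in a secret. They treat it numerically, by reinforcement learning. Ni, Shen and Tang [5] characterize the value of persuasion by sequences of restricted experiments and study when optimal schemes exist.

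**Partially observable decision processes.** Planning under partial observation is undecidable in general [6], but the reductions there use a hidden state that changes over time. A respondent's type never changes. When the hidden information is static, almost-sure reachability is decidable [7]. Our problem differs from the latter in that it constrains the posterior probabilities themselves.

**Ideas used in the proof.** Our interviews repeatedly split a belief into one that ends the process and one that continues it in a new direction. This pattern comes from the bi-martingales of Aumann and Hart [8] and from staircase laminates [9]. We also use Minsky's coding of registers [10], recurrence as a source of $\Sigma^1_1$-hardness [11], and Post's argument for reversing deterministic steps [12]. Excluding combinations of positions by products of coordinates is the device behind Stanley–Reisner ideals. The new step is to enforce a computation through one private characteristic of a fixed table.

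## 2 Definition of the problem

### 2.1 Informal example of an instance of the problem

Consider the following population, in which we want the probability of the private characteristic to remain exactly $1/2$.

| Experience | Programming | Private | Fitness | Quantity |
|---|---|---|---|---|
| 1 | 1 | 1 | fit | 1 |
| 1 | 0 | 0 | unfit | 1 |
| 0 | 1 | 0 | fit | 4 |
| 0 | 0 | 1 | unfit | 4 |

With reliable answers, nothing can be learned about fitness. Asking *Programming* first moves the private probability to $1/5$ or $4/5$, and asking it after *Experience* reveals the private characteristic completely.

Now let each answer be wrong with probability $1/3$. Start with $z_1=z_2=1$. Double $z_1$ whenever *Experience* is answered 1, and halve it whenever it is answered 0. Do the same with $z_2$ for *Programming*. By Bayes' rule, the private probability is

$$\frac12+\frac{(z_1-4)(z_2-1)}{2(z_1+4)(z_2+1)}.$$

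Thus *Experience* can be repeated freely while $z_2=1$. If $z_1$ reaches 4, which happens with probability $2/5$, then *Programming* becomes harmless and can be repeated until the verdict is clear. Our transformation builds an endless sequence of questions that unlock one another in this way.

### 2.2 Formal definition of the problem with noisy answers

Fix a rational $\eta\in(0,1/2)$, and put $\lambda=(1-\eta)/\eta$ and $\mu=1/\lambda$.

A *table* has $m$ binary questions, one of which is private, and a set of distinct *candidate types* in $\{0,1\}^m$. Each type is fit or unfit and has a positive integer *quantity*. The respondent's type is drawn with probability proportional to its quantity. Whenever a question is posed, the true answer is flipped with probability $\eta$, independently of everything else.

An *interview* is a possibly infinite binary tree whose internal nodes are labelled by questions, with repetitions allowed. Every node is reached with positive probability. At a node, $\mathrm{priv}$ and $\mathrm{fit}$ denote the posterior probabilities that the true private answer is 1 and that the respondent is fit.

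**Definition 1 (NCDPC).** An instance of the *noisy* **CDPC** consists of a table and rational thresholds $0\le a\le b\le1$ and $0<x<y<1$. A leaf is *conclusive* if $\mathrm{fit}\le x$ or $\mathrm{fit}\ge y$. The *success probability* of an interview is its probability of reaching a conclusive leaf. An interview is *correct* if $\mathrm{priv}\in[a,b]$ at every node and its success probability is 1. The problem asks whether a correct interview exists.

Infinite trees are needed here, as they are for Wald's test. A finite tree has a leaf reached by alternating the answers to each question, and at that leaf all repetitions have cancelled out.

**Definition 2.** Given $p$ and $\varepsilon$, an interview is *ideal* if $\mathrm{priv}=p$ at every node, it ends with probability 1, and every leaf has $\mathrm{fit}\le\varepsilon$ or $\mathrm{fit}\ge1-\varepsilon$.

## 3 Complexity analysis

Throughout this section and the appendix, fix rationals $0<x<y<1$, $0<p<1$ and $0<\varepsilon\le\min(x,1-y)$. An ideal interview is then correct whenever $a\le p\le b$. Put $\theta=(x+y)/2$.

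### 3.1 Transformation from counter programs to NCDPC

A *counter program* is a finite directed graph without loops that acts on two counters $n_1,n_2\in\mathbb Z$. Each arc carries one instruction, where $c\in\{1,2\}$:

- $\mathsf{inc}_c$ or $\mathsf{dec}_c$, which adds 1 to $n_c$ or subtracts 1 from it;
- $\mathsf{test}_c$, which can be taken only if $n_c=0$;
- $\mathsf{pay}$, which leaves the counters unchanged.

A *run on input $n$* starts at a distinguished vertex $q_0$ with counters $(2^n,0)$. Programs are nondeterministic, and they cannot test that a counter is nonzero.

We turn a fixed program and an input $n$ into a table. The construction uses an even integer $N=2L\ge6$ and rationals $0<\kappa\le1\le W$. These are chosen in Lemma 6 and do not depend on $n$.

**The maze.** Let $J$ be a set of *wheels*: four named $0,1,2,3$, and one for each vertex and each arc. A *cell* is a vector $u\in\mathbb Z^J$, and its *residue* is $u\bmod N$. Write $\mathbf 1_j$ for a unit vector.

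For an arc $e$ from $q$ to $q'$, let $D_e$ be the list $(c)$ for $\mathsf{inc}_c$, the list $(0,3-c)$ for $\mathsf{dec}_c$, the empty list for a test, and $(3)$ for $\mathsf{pay}$. The *route* of $e$ is the path of residues that starts at $L\mathbf 1_q$ and advances the wheels

$$e,\quad q,\quad D_e,\quad q',\quad D_e,\quad e$$

in this order, each by $L$ unit steps. It ends at $L\mathbf 1_{q'}$. If $e$ carries $\mathsf{test}_c$, we say that the residue $L\mathbf 1_e$ is *guarded by $c$*.

A cell $u$ is *open* if its residue lies on a route and, when that residue is guarded by $c$, also $u_c=u_0$. The *maze* has an edge $u\to u+\mathbf 1_j$ whenever both cells are open. The starting cell is $u^{(n)}=L\mathbf 1_{q_0}+2^nN\mathbf 1_1$.

**The questions.** There is a *wheel question* $(j,i)$, with an associated variable $z_{j,i}$, for each $j\in J$ and $0\le i<N$. The second index is read modulo $N$. There are two further questions: $s$, which is private, and $t$, whose true answer is the fitness.

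A cell $u$ is represented by the point $z(u)$ with coordinates

$$z(u)_{j,i}=\mu^{\lceil (u_j-i)/N\rceil}\qquad(0\le i<N).$$

The step $u\to u+\mathbf 1_j$ multiplies $z_{j,u_j}$ by $\mu$ and changes nothing else. Define

$$d_{j,0}=z_{j,0}-\mu z_{j,N-1},\qquad d_{j,i}=z_{j,i}-z_{j,i-1}\quad(0<i<N).$$

At $z(u)$, the form $d_{j,i}$ is nonzero exactly when $i\equiv u_j$. Put $\pi_{j,i}=d_{j,i}\,z_{j,i+2}$, and for a residue $\rho$ put $\pi_\rho=\prod_j\pi_{j,\rho_j}$.

**The locks.** The following polynomials are called *locks*:

- (L1) $d_{j,i}\,d_{j,\rho_j}\prod_{j'\ne j}\pi_{j',\rho_{j'}}$, for all $\rho$, $j$ and $i\notin\{\rho_j-1,\rho_j,\rho_j+1\}$;
- (L2) $\pi_\rho$, for each residue $\rho$ that lies on no route;
- (L3) $\pi_\rho\,(1-z_{c,3}/z_{0,2})$, for each residue $\rho$ guarded by $c$.

In (L3) we have $\rho_0=\rho_c=0$, so $z_{0,2}$ divides $\pi_\rho$. All locks are multilinear. Each of their monomials either has degree 2 in every wheel, or has degree 1 in wheel 0, degree 3 in one wheel $c\in\{1,2\}$, and degree 2 in the rest. Let $H$ be the sum of all square-free monomials of these shapes.

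Lemma 3 provides a rational linear combination $P$ of the locks that detects whether any of them is nonzero. We scale $P$ so that its coefficients lie in $[-1,1]$.

**The table.** There are two variants. In the *idle variant*, every wheel except 3 is called *idle*. In the *active variant*, no wheel is idle. Let $W_j=W$ for idle wheels and $W_j=0$ otherwise. Writing $\sigma_\ell$ for the elementary symmetric polynomial of degree $\ell$, put

$$F_1=\prod_j\big(W_j+\sigma_2(z_{j,i}:i\text{ even})\big),\qquad F_0=\prod_j\big(W_j+\sigma_2(z_{j,i}:i\text{ odd})\big).$$

Let $p_1=p$, $p_0=1-p$, $\theta_1=\theta$, $\theta_0=1-\theta$ and $\kappa'=\frac{\kappa}{3}\min_{s,t}p_s\theta_t$. For $s,t\in\{0,1\}$, define

$$T_{s,t}=p_s\theta_t(F_t+\kappa H)+\kappa'(2s-1)\big(P+(2t-1)H\big).$$

These polynomials are multilinear and have nonnegative coefficients. Each nonzero term of $T_{s,t}$ gives one candidate type. Its true answer is 1 to exactly those wheel questions whose variables occur in the term, and its last two answers are $s$ and $t$. Its quantity is the value of the term at $z(u^{(n)})$, after clearing denominators in the whole table. Only the quantities depend on $n$, and they are computable from $n$.

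A node reached by posing only wheel questions has a *point* $z$. It is obtained from $z(u^{(n)})$ by multiplying the relevant variable by $\lambda$ for each answer 1 and by $\mu$ for each answer 0. By Bayes' rule, the posterior of a type is proportional to the value of its term at $z$. Hence, with $M=\theta F_1+(1-\theta)F_0+\kappa H$,

$$\mathrm{priv}=p+\frac{2\kappa'P}{M},\qquad \frac{\mathrm{fit}}{1-\mathrm{fit}}=\frac{\theta}{1-\theta}\cdot\frac{F_1+\kappa H}{F_0+\kappa H}.\tag{1}$$

### 3.2 Example of the transformation

Consider one wheel with $N=6$ and $\eta=1/3$. At position 2 its variables are $(\frac12,\frac12,1,1,1,1)$. Repeating question 2 moves them along the line

$$(\tfrac12,\tfrac12,\zeta,1,1,1),$$

on which $d_2=\zeta-\frac12$, $d_3=1-\zeta$, and all other differences vanish. Posing question 3 would make $d_4$ nonzero. The locks containing $d_2d_4$ therefore forbid it unless $\zeta=\frac12$, which is position 3.

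If $\zeta$ grows large, then $F_1$ dominates and the respondent can be declared fit. If $\zeta$ reaches $\frac12$, the wheel has advanced. Going below $\frac12$ is a mistake, because no verdict is available there and the answers may never bring $\zeta$ back. A correct interview must thus keep moving forward, while (L2) and (L3) confine it to the maze.

### 3.3 Results of the analysis

A set is $\Sigma^1_1$ if membership can be expressed as the existence of a function $\mathbb N\to\mathbb N$ satisfying an arithmetical condition. A $\Sigma^1_1$-complete set lies outside the arithmetical hierarchy [13].

**Theorem 1.** *Fix rationals $\eta\in(0,1/2)$, $0<x<y<1$ and $0\le a\le b\le1$, with at least one of $a,b$ in $(0,1)$. Then **NCDPC** with these thresholds is $\Sigma^1_1$-complete under computable many-one reductions. This holds even for a family of tables that differ only in their quantities.*

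The remaining values of $a,b$ are trivial. If the root satisfies the bounds then so does every node, and repeating all questions in turn yields a verdict with probability 1.

**Corollary 1.** *Some table has an ideal interview, although no computable interview on it has both $\mathrm{priv}=p$ at every node and success probability 1.*

In the instances used for Theorem 1, the prior is an endpoint of $[a,b]$. The next theorem shows that undecidability does not depend on this. Let HALT be the halting set.

**Theorem 2.** *For the fixed $\eta,x,y,p,\varepsilon$, there are a constant $\delta>0$ and a computable sequence of tables, differing only in their quantities, such that:*

- *if $n\notin\mathrm{HALT}$, the $n$-th table has an ideal interview;*
- *if $n\in\mathrm{HALT}$, no interview with $\mathrm{priv}\ge p-\delta$ at every node has success probability 1.*

Nor does undecidability depend on events of tiny probability.

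**Theorem 3.** *For the fixed $\eta,x,y,p,\varepsilon$, there is a computable sequence of tables, differing only in their quantities, such that:*

- *if $n\in\mathrm{HALT}$, the $n$-th table has an ideal interview;*
- *if $n\notin\mathrm{HALT}$, every interview with $\mathrm{priv}=p$ at every node has success probability at most $\varepsilon$.*

## 4 Practical resolution

Theorems 2 and 3 leave open the possibility of granting both relaxations together. This turns out to suffice.

**Theorem 4.** *Given an instance with $m$ questions and rationals $\delta,\varepsilon\in(0,1)$, let*

$$R=\Big\lceil \frac{2}{(1-2\eta)^2}\Big\rceil\Big\lceil\log_2\frac{12m}{\eta\delta\varepsilon}\Big\rceil .$$

*If a correct interview exists, then some interview*

- *poses each question at most $R$ times on every branch,*
- *has $\mathrm{priv}\in[a-\delta,b+\delta]$ at every node, and*
- *ends with $\mathrm{fit}\le x+\delta$ or $\mathrm{fit}\ge y-\delta$ with probability at least $1-\varepsilon$.*

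*One can decide whether an interview with these three properties exists, and compute its next question, either in polynomial space or in time $(R+1)^{2m}$ times a polynomial.*

**Proof.** Simulate a correct interview $I$, putting each question to the respondent only the first $R$ times that $I$ requests it. Produce later answers internally, by taking the majority of those $R$ answers and flipping it with probability $\eta$. If the simulation never ends, the real interview stops after its last real question.

Use the same noise bits for $I$ and for the simulation. The two agree unless some majority is wrong. By Hoeffding's inequality, this has probability at most

$$\tau=m\,e^{-R(1-2\eta)^2/2}\le\eta\delta\varepsilon/12.$$

So the two joint laws of type and leaf are within total variation distance $\tau$, and the simulation fails to end with probability at most $\tau$.

The posterior given a simulated leaf equals the posterior given its real answers, because the internal answers contribute a factor independent of the type. Let $\mathcal B$ be the set of leaves at which this posterior has $\mathrm{priv}>b$, and let $s$ be the true private answer. The variable $(s-b)\mathbf 1_{\mathcal B}$ ranges over an interval of length 1, and its mean under $I$ is at most 0. Its mean under the simulation is therefore at most $\tau$. This bounds the expected excess of $\mathrm{priv}$ over $b$.

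The same argument applies to $a$. It also applies to $x$ and $y$, using the leaves that $I$ declares unfit and fit, respectively. Adding $2\tau$ for nontermination, the final value of

$$\operatorname{dist}(\mathrm{priv},[a,b])+\operatorname{dist}(\mathrm{fit},[0,x]\cup[y,1])$$

has mean at most $6\tau$. Fix the internal coins so that this bound still holds. The result is an ordinary interview with at most $R$ repetitions per question.

The second distance exceeds $\delta$ at the end with probability at most $6\tau/\delta$. The first distance is a submartingale, so it ever exceeds $\delta$ with probability at most $6\tau/\delta$. Cut each branch at the first node having a child where the first distance exceeds $\delta$. Every child has conditional probability at least $\eta$, so a cut is reached with probability at most $6\tau/(\eta\delta)$. The total failure probability is at most $12\tau/(\eta\delta)\le\varepsilon$.

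Finally, backward induction maximizes the probability in the third condition subject to the first two. The recursion has depth at most $mR$ and uses numbers of polynomial length, so it runs in polynomial space. Storing results by the numbers of answers 0 and 1 to each question leaves at most $(R+1)^{2m}$ subproblems. ∎

For a fixed number of questions, as in Theorems 1–3, this algorithm takes polynomial time.

## 5 Conclusions and future work

The membership of **CDPC** in NP depends essentially on reliable answers. With arbitrarily small independent errors and unlimited repetition, no algorithm decides whether a correct interview exists. A designer can avoid this obstacle by imposing a question limit, or by accepting both slack in the thresholds and occasional inconclusive interviews. Theorem 4 says which limit suffices in the second case.

Our tables have a large fixed number of questions, and the constant $\delta$ in Theorem 2 is small and not explicit. We leave open the least number of questions that gives undecidability, and whether Theorem 2 holds for every $\delta<p$.

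## Appendix A. Proof of the lower bounds and of completeness

### A.1 Proof of the correctness of the transformation

We first establish seven lemmas, and then treat positive and negative instances in turn.

**Lemma 1.** *There are a $\Sigma^1_1$-complete set $A$ and counter programs $G_1,G_2,G_3$ that behave as follows on input $n$.*

1. *If $n\in A$, then $G_1$ has a run with nonnegative counters that pays infinitely often. Otherwise no run pays infinitely often.*
2. *If $n\notin\mathrm{HALT}$, then $G_2$ has an infinite run with nonnegative counters. Otherwise every infinite run has a counter that is unbounded below.*
3. *If $n\in\mathrm{HALT}$, then $G_3$ has a run with nonnegative counters that pays infinitely often. Otherwise no endpoint of a $\mathsf{pay}$ arc is reachable, even if steps may also be taken backwards.*

**Proof.** Register machines with increments and conditional decrements compute all partial recursive functions [10]. Code the registers as exponents of primes in one integer, with the input as the exponent of 2. Each instruction becomes one or more *rules* of the form "in state $q$, replace $\alpha h+r$ by $\beta h+r'$ and go to $q'$", where $h\in\mathbb Z$, $0\le r<\alpha$ and $0\le r'<\beta$.

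For a prime $\ell$, an increment is $h\mapsto\ell h$ and a successful decrement is $\ell h\mapsto h$. A failed decrement is $\ell h+r\mapsto\ell h+r$ for $0<r<\ell$, and a jump is $h\mapsto h$. For a deterministic machine, at most one rule applies to each state and integer.

Implement a rule by a path from $q$ to $q'$ with new internal vertices, spelling

$$\mathsf{test}_2\ \mathsf{dec}_1^{\,r}\ (\mathsf{dec}_1^{\,\alpha}\,\mathsf{inc}_2^{\,\beta})^*\ \mathsf{test}_1\ (\mathsf{dec}_2\,\mathsf{inc}_1)^*\ \mathsf{inc}_1^{\,r'}\ \mathsf{test}_2.$$

A starred word denotes a cycle attached to the path. Consider a walk inside this gadget, with backward steps allowed. Each cycle changes both counters. So if the walk crosses a test and next crosses that same test, it has made zero net turns of the cycle in between, and the counters are unchanged.

A walk between the first two tests with $h$ net turns links $(\alpha h+r,0)$ to $(0,\beta h)$. A walk between the last two tests links $(0,v)$ to $(v+r',0)$. Thus crossing the gadget applies exactly the rule or its inverse. An applicable rule can be executed on a positive integer without making a counter negative.

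For $G_2$, take a deterministic machine that halts exactly on HALT. If it halts, an infinite run must eventually stay on one cycle of one gadget, so a counter tends to $-\infty$.

For $G_3$, attach a cycle of two $\mathsf{pay}$ arcs to the halting state of that machine. By determinism, the property "the machine eventually halts from here" is preserved by rules and by their inverses. This proves item 3.

For $G_1$, Kleene's normal form [13] gives a decidable predicate $C$ such that

$$A=\{n:\exists f\in\mathbb N^{\mathbb N}\ \forall h\ \ C(n,\langle f(0),\dots,f(h)\rangle)\}$$

is $\Sigma^1_1$-complete. The machine guesses the next value of $f$ in a nondeterministic counting loop and evaluates $C$. It halts if $C$ fails. Otherwise it takes a $\mathsf{pay}$ arc and repeats. ∎

Call a cell with residue $L\mathbf 1_q$ a *station*. It represents vertex $q$ with counters $n_c=(u_c-u_0)/N$.

**Lemma 2.** *No four open cells form a unit square. Between stations, the maze consists of internally disjoint directed paths that follow the routes. Each complete path performs the instruction of its arc, and a path is interrupted exactly when its arc is a test that fails.*

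**Proof.** A residue on a route has at most one coordinate not divisible by $L$. Every unit square has a corner with two such coordinates, which proves the first claim.

An internal residue of the route of $e$ is nonzero in wheel $e$ and zero in every other arc wheel. Hence different routes meet only at their ends. Within one route, the sets of wheels equal to $L$ after successive blocks of $L$ steps are distinct, because $q\ne q'$. A residue inside a block determines the start of that block, by rounding down. So a route does not meet itself.

If $\rho$ and $\rho+\mathbf 1_j$ both lie on routes, one of them has its $j$-th coordinate not divisible by $L$. They are therefore consecutive in one block, and the maze has no edges besides those of the routes.

Finally, a route adds $N$ to each wheel in $D_e$, which changes the counters as required. On a test route, wheels $0,1,2$ do not move, so the guard is exactly the test. ∎

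In particular, wheel 3 advances only on $\mathsf{pay}$ routes. A run with nonnegative counters gives a directed path on which $u_1,u_2\ge u_0-N$.

**Lemma 3.** *Let $\Lambda=(\Lambda_1,\dots,\Lambda_r)$ be rational polynomials. There are a rational linear combination $P$ of them and a constant $c_0>0$ such that $|P(z)|\ge c_0\|\Lambda(z)\|_\infty$ whenever all coordinates of $z$ are integer powers of $\lambda$.*

**Proof.** Let $S$ be the closure of the set of vectors $\Lambda(z)/\|\Lambda(z)\|_\infty$, over such $z$ with $\Lambda(z)\ne0$. We claim that $S\subseteq\mathbb Q^r$.

Take a sequence of points whose normalized vectors converge. The ratio of two monomials is an integer power of $\lambda$. Pass to a subsequence on which the ratio of any two monomials of $\Lambda$ is constant, tends to 0, or tends to infinity. Grouping monomials with constant ratio gives

$$\Lambda(z)=\sum_h v_h\,g_h(z)$$

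along the subsequence, where the $v_h$ are fixed rational vectors, $g_h>0$, and $g_{h+1}/g_h\to0$. The limit is $v_h/\|v_h\|_\infty$ for the first nonzero $v_h$, which proves the claim.

Thus $S$ is countable and compact, and it omits 0. Countably many hyperplanes cannot cover $\mathbb R^r$, so some linear functional is nonzero on all of $S$. By compactness it is bounded away from zero there, and so is every sufficiently close rational functional. ∎

We apply this lemma to the locks. The resulting $P$ is a finite object independent of $n$, so its existence is enough for a computable reduction.

The *line* of an edge $u\to u+\mathbf 1_j$ consists of the points obtained from $z(u)$ by multiplying the *free variable* $z_{j,u_j}$ by some $\zeta\in\lambda^{\mathbb Z}$. The values $\zeta=1$ and $\zeta=\mu$ give the two cells. The points with $\zeta>1$ form the *upper side* of the line, and those with $\zeta<\mu$ form its *lower side*.

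A *state* is a point of one of two kinds:

- The point $z(u)$ of an open cell. Its *support* is $\{u\}$. Its *permitted* questions are those of the free variables of the edges leaving $u$ (*forward* questions) and entering $u$ (*backward* questions).
- A point on a side of a line. Its support consists of the two cells of the edge, and only the question of the free variable is permitted.

Permitted questions lead from states to states.

Below, $\asymp$, $\lesssim$ and $\gtrsim$ hide positive constants that are independent of $n$, $\kappa$, $W$ and the state. For $u$ in the support, put $X_j=\mu^{\lfloor u_j/N\rfloor}$. The choice of $u$ affects $X_j$ by a factor of at most $\lambda$. Put $\omega_j=\max(1,\zeta)$ on a side in direction $j$, and $\omega_j=1$ otherwise.

On the line of $u\to u+\mathbf 1_j$ we have $d_{j,u_j}=X_j(\zeta-\mu)$, while $d_{j,u_j+1}$ equals $X_j(1-\zeta)$ or $\mu X_j(1-\zeta)$. Consequently, at any state, the nonzero forms $d_{j,i}$ are exactly those with $i\equiv u_j$ for some $u$ in the support. All non-free variables of wheel $j$ are $\asymp X_j$, and a free one has index $u_j-1$ or $u_j$. Hence, for $u$ in the support and $1\le\ell\le3$,

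$$|d_{j,u_j}|\asymp X_j\omega_j,\qquad |\pi_{j,u_j}|\asymp X_j^2\omega_j,\qquad \sigma_\ell(z_{j,\cdot})\asymp X_j^\ell\omega_j.\tag{2}$$

Writing $E=\prod_j\sigma_2(z_{j,\cdot})$, we obtain

$$E\asymp\prod_jX_j^2\omega_j,\qquad E\le H\asymp E\Big(1+\frac{X_1+X_2}{X_0}\Big).\tag{3}$$

**Lemma 4.** *All locks vanish at every state $z$. If $(j,i)$ is not permitted at $z$, and $z'$ results from multiplying $z_{j,i}$ by $\lambda$, then some lock has absolute value $\gtrsim E(z)$ at $z'$.*

**Proof.** Two nonzero forms of one wheel have adjacent indices, so (L1) vanishes. If $\pi_\rho(z)\ne0$, then $\rho$ is the residue of an open cell $u$ in the support, so (L2) vanishes. If this residue is guarded by $c$, then $u_c=u_0\equiv0$. The variables $z_{c,3}$ and $z_{0,2}$ are then not free and are equal, so (L3) vanishes.

For the second claim, $z_{j,i}$ is not free, so $z_{j,i}\asymp X_j$. There are two cases.

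*Case 1: some $u$ in the support has $i\notin\{u_j-1,u_j\}$.* Choose $i'\in\{i,i+1\}$ outside $\{u_j-1,u_j,u_j+1\}$. In the lock (L1) given by the residue of $u$, the wheel $j$ and the index $i'$, only the factor $d_{j,i'}$ contains $z_{j,i}$. This factor vanishes at $z$ and has absolute value $\asymp X_j$ at $z'$. By (2), the lock has absolute value $\asymp E(z)$ at $z'$.

*Case 2: every $u$ in the support has $i\in\{u_j-1,u_j\}$.* Then $z$ is not on a side in direction $j$, since otherwise $(j,i)$ would be its permitted question. So $u_j$ is constant on the support.

Put $w=u+\mathbf 1_j$ if $i\equiv u_j$, and $w=u-\mathbf 1_j$ otherwise. For some $u$ in the support, $w$ is not open. With a support of one cell, this holds because the question is not permitted. With two cells, it holds because there are no open squares.

Let $\rho$ be the residue of this $w$. In $\pi_\rho$, only $d_{j,w_j}$ contains $z_{j,i}$, and it vanishes at $z$. As in Case 1, $|\pi_\rho(z')|\asymp E(z)$. If $\rho$ lies on no route, this is a lock (L2).

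Otherwise $\rho$ is guarded by some $c$, and $w_c\ne w_0$. The points $z'$ and $z(w)$ differ only in variables $(j',i')$ with $i'\in\{w_{j'}-1,w_{j'}\}$. So the extra factor in (L3) equals $1-\mu^{(w_c-w_0)/N}$, which has absolute value at least $1-\mu$. ∎

**Lemma 5.** *At a node whose point is a state, $\mathrm{priv}=p$. If the node poses a question that is not permitted, including $s$ or $t$, then one of its children has $p-\mathrm{priv}\gtrsim\kappa E/M$, with $E$ and $M$ evaluated at the state.*

**Proof.** The first claim follows from (1) and Lemma 4.

For a wheel question, $P$ is affine in its variable and vanishes at the state. Its values at the two children are thus in the ratio $(\lambda-1):(\mu-1)$. One of them is negative, and by Lemmas 3 and 4 its absolute value is $\gtrsim E$. Since $M$ grows by a factor of at most $\lambda$, the claim follows from (1).

For question $t$, observe that at a state

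$$T_{1,t}-p\,(T_{0,t}+T_{1,t})=\kappa'(2t-1)H.$$

Answer 0 multiplies the weights of the fit types by $\mu$, and so gives $p-\mathrm{priv}\ge\kappa'(1-\mu)H/M$.

For question $s$, answer 0 lowers $\mathrm{priv}$ by a positive constant, and $\kappa E/M\le1$. ∎

Put $\gamma=(y-x)/4$, so that a leaf is conclusive exactly when $|\mathrm{fit}-\theta|\ge2\gamma$. The *deficit* of a cell $u$ is $u_0-\min(u_1,u_2)$.

**Lemma 6.** *The parameters $N,\kappa,W$ can be chosen so that the following hold.*

- *(a) At open cells and on lower sides, $|\mathrm{fit}-\theta|\le\gamma$.*
- *(b) If an edge leaves a cell of deficit at most $N$, its upper side has a point with $\mathrm{fit}\le\varepsilon$ or $\mathrm{fit}\ge1-\varepsilon$.*
- *(c) In the active variant, there is an integer $B\ge1$ such that $|\mathrm{fit}-\theta|\le\gamma$ at every state whose support contains a cell of deficit at least $B$.*
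- *(d) In the idle variant, start at an open cell with nonnegative coordinates. Any continuation that poses only questions of idle wheels succeeds with conditional probability at most $\varepsilon$.*

**Proof.** (a) On a lower side, define $X_j$ from the tail of the edge. In each wheel, all variables are at most $X_j$, and all but at most one are at least $\mu X_j$. At most one pair $(z_{j,2h},z_{j,2h+1})$ has unequal members.

The even and odd sums $\sigma_2$ therefore differ by at most $LX_j^2$, and each is at least $\binom{L-1}{2}\mu^2X_j^2$. Their ratio tends to 1 uniformly as $L\to\infty$. Adding the same nonnegative number to both terms of a ratio brings it closer to 1, and $|J|$ does not depend on $L$. By (1), a large $N$ gives (a) for all $\kappa$ and $W$. It also gives the same bound when the odds are computed from the two sums of a single wheel. Fix this $N$.

(b) Suppose the free variable has an even index. Along the line, $F_0$ is constant, while $F_1$ and $H$ are affine in $\zeta$. The slope of $F_1$ is $\gtrsim\prod_jX_j^2$. The slope of $H$ is at most its value at $\zeta=1$, which is $\lesssim\prod_jX_j^2$ by (3) and the bound on the deficit. Hence $\lim_{\zeta\to\infty}(1-\mathrm{fit})\lesssim\kappa$. For an odd index, likewise $\lim_{\zeta\to\infty}\mathrm{fit}\lesssim\kappa$. Fix $\kappa$ so that these limits are below $\varepsilon$.

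(c) Here $F_0,F_1\le E$, whereas $H\gtrsim\lambda^{B/N}E$ by (3). For large $B$, the claim follows from (1).

(d) Call a type *plain* if its true answers to all idle questions are 0. At the given cell, all variables are at most 1, and every term has degree 2 in wheel 3. The plain types have total weight $\asymp W^{|J|-1}X_3^2$, and the others have total weight $\lesssim W^{|J|-2}X_3^2$. Choose $W$ so that the non-plain types have posterior probability at most $\gamma\varepsilon$.

Among plain types, the fit proportion is within $\gamma$ of $\theta$, by the single-wheel bound in (a). Idle questions do not alter this proportion. A conclusive leaf must therefore give posterior probability at least $\gamma$ to the non-plain types. By Markov's inequality, such a leaf is reached with probability at most $\varepsilon$. ∎

**Lemma 7.** *Suppose that $\mathrm{fit}\in(x,y)$ throughout one side of a line, and that an interview poses only the permitted question on that side. If some node lies on that side, the success probability is less than 1.*

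**Proof.** The polynomial $H$ has monomials with and without the free variable, so both true answers have positive posterior probability. For one of them, $\log_\lambda\zeta$ is a random walk that drifts away from the edge. With positive probability it never leaves the side. In that event the interview either stops at an inconclusive leaf or never stops. ∎

We use $G_1$ in the idle variant for Theorem 1, $G_2$ in the active variant for Theorem 2, and $G_3$ in the idle variant for Theorem 3. In Theorem 1 we take $p=a$ if $a\in(0,1)$. Otherwise we take $p=1-b$ and, once the table is built, exchange the two answers to $s$.

#### A.1.1 Analysis for positive instances

In each positive case, Lemmas 1 and 2 give an infinite directed path from $u^{(n)}$ whose cells have deficit at most $N$. This path advances some non-idle wheel infinitely often.

The interview follows the path in stages, one for each edge. In a stage, it repeats the question of the free variable. It stops if it reaches the point given by Lemma 6(b), and it starts the next stage if it reaches $\zeta=\mu$. Every node is at a state, so $\mathrm{priv}=p$ throughout. Every leaf has $\mathrm{fit}\le\varepsilon$ or $\mathrm{fit}\ge1-\varepsilon$.

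Fix the respondent's type. Each stage is a random walk on a finite interval, and so ends with probability 1. The type has true answer 1 to some question of every non-idle wheel. Infinitely many stages therefore use a question whose true answer is 1.

In such a stage the walk moves up with probability $1-\eta$, so it ever falls below its starting value with probability at most $\mu<1$. The probability of passing all these stages is 0. The interview is thus ideal.

#### A.1.2 Analysis for negative instances

Since every node has positive probability, an interview with success probability 1 also succeeds with conditional probability 1 from each node.

**Theorem 1.** Suppose an interview has $\mathrm{priv}\ge p$ everywhere and success probability 1. By Lemma 5 and induction, it poses only permitted questions and all its nodes are at states. By Lemmas 6(a) and 7, it never enters a lower side. In particular it never poses a backward question, because answer 0 would lead to a lower side. The cells visited along any branch thus follow a directed path from $u^{(n)}$, and they have nonnegative coordinates.

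Take any node at a cell. By Lemma 6(d), its subtree contains a question of wheel 3. Choose one that is the first such question on its branch of the subtree. It is posed at a cell, since on a side the interview only repeats its previous question. Answer 0 then leads to a cell where wheel 3 has advanced.

Repeating this argument gives a directed path that advances wheel 3 infinitely often. By Lemmas 2 and 1, $n\in A$. This proves hardness.

**Theorem 2.** Consider the states whose support contains a cell of deficit at most $B$. By (3) and $F_0,F_1\le E$, the ratio $E/M$ is bounded below on these states by a positive constant. Lemma 5 thus gives a $\delta>0$, independent of $n$, such that any non-permitted question at such a state has a child with $\mathrm{priv}<p-\delta$.

Suppose an interview has $\mathrm{priv}\ge p-\delta$ everywhere and success probability 1. Consider a node at an open cell of deficit at most $B$. It is not a leaf, by Lemma 6(a). Its question is permitted, and only permitted questions are posed on the sides of the corresponding line. The question is not backward, by Lemmas 6(a) and 7.

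Moreover, the deficit is not $B$. If it were, answer 1 would lead to an upper side, contradicting Lemmas 6(c) and 7. So the deficit is less than $B$, and answer 0 follows an edge to a cell of deficit at most $B$.

The starting cell has deficit 0. The branch on which every answer is 0 therefore follows an infinite directed path of bounded deficit. This gives an infinite run of $G_2$ with counters bounded below, so $n\notin\mathrm{HALT}$. ∎

**Theorem 3.** Let $n\notin\mathrm{HALT}$, and suppose an interview has $\mathrm{priv}=p$ everywhere. By Lemma 5, it poses only permitted questions. Every edge it uses is therefore connected to $u^{(n)}$ in the maze, ignoring directions. By Lemmas 1 and 2, no such edge lies on a $\mathsf{pay}$ route. Hence no question of wheel 3 is posed, and Lemma 6(d), applied at the root, bounds the success probability by $\varepsilon$. ∎

### A.2 Membership in $\Sigma^1_1$

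An interview is described by a function that assigns a question, or the order to stop, to each finite sequence of answers. The probability and the posteriors of each node are rational numbers computable from this function and the table.

Privacy is a universal condition on nodes. Success with probability 1 means that, for every $h\ge1$, there is a depth by which conclusive leaves have total probability at least $1-1/h$. Both conditions are arithmetical in the function, so the existence of a correct interview is $\Sigma^1_1$. This completes the proof of Theorem 1. ∎

The existence of a *computable* correct interview is an arithmetical property of the table, since it quantifies over programs instead of functions. Consider the tables built from $G_1$ with $a=b=p$. If every positive one had a computable correct interview, then $A$ would be arithmetical, which it is not. Every positive one has an ideal interview, so Corollary 1 follows. ∎
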